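# A Short Proof of Linear Convergence for a Corrected Primal-Dual Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the linear convergence theorem that Eisen, Mokhtari, and Ribeiro state for their primal-dual quasi-Newton (PD-QN) method. The theorem is false as printed: we construct a two-node problem that satisfies all of its assumptions at every iteration and on which the method diverges. A second example shows that the dual update can lead the nodes to agree on the wrong point. We give a short proof of a corrected theorem, with the same Lyapunov function and an explicit contraction factor. The correction adds a stepsize condition and takes the dual step in the Lagrange multiplier. The proof consists of one identity and two lower bounds on a single quadratic form. A second short argument gives linear convergence of the iterates when the curvature matrices vary arbitrarily within fixed bounds.

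## I. Introduction

In consensus optimization, each node of a network holds one term of a sum, and the nodes must find the minimizer of the sum by communicating with their neighbors. Primal-dual methods such as EXTRA [2] and ESOM [3] reach this minimizer at a linear rate without solving inner problems. The PD-QN method of Eisen, Mokhtari, and Ribeiro [1] preconditions both the primal and the dual step with quasi-Newton matrices. Its main result, [1, Theorem 1], asserts that every iteration contracts a weighted distance to the solution. The argument given there uses an auxiliary error vector, three free constants, and about twenty displayed relations.

Our aim is a simpler proof. The statement cannot be proved in its printed form, because it is false. What we prove is the same contraction inequality, for the same Lyapunov function, with three changes.

1. A stepsize condition is added. Without one, the method can diverge.
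2. The dual step is taken in the Lagrange multiplier. This is the recursion that the proof in [1] analyzes. It agrees with the printed update when the dual matrix commutes with the weight matrix. Otherwise, the printed update can converge to a nonoptimal point.
3. The contraction factor is replaced by one with no free constants.

We first state the problem and review earlier work (Section II), and then describe the method and the corrected dual step (Section III). The convergence results come next (Section IV), followed by the counterexamples (Section V). The proof of the main theorem is Appendix A. No result of [1] is used.

## II. Problem Formulation

Consider $n\ge2$ nodes, where node $i$ has a strongly convex cost $f_i:\mathbb R^p\to\mathbb R$ and a neighborhood $n_i$ that includes $i$. The weight matrix $W$ is symmetric and nonnegative, has $w_{ij}=0$ for $j\notin n_i$, and satisfies $\operatorname{null}(I-W)=\operatorname{span}\{\mathbf 1\}$.

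**Assumption 1.** There are constants with $0<\delta<w_{ii}<\Delta<1$ for all $i$.

Put $Z:=W\otimes I_p$, $A:=I-Z$, and $S:=A^{1/2}$. For $x=[x_1;\dots;x_n]$, the consensus problem is
$$x^*:=\operatorname*{argmin}_{Sx=0}f(x),\qquad f(x):=\sum_{i=1}^nf_i(x_i).$$
A multiplier $\nu^*$ is optimal if
$$\nabla f(x^*)+S\nu^*=0.\tag{1}$$
The optimal multipliers form a translate of $\operatorname{null}(A)$. In terms of $y=S\nu$ and a parameter $\alpha>0$, the augmented Lagrangian is
$$\mathcal L_\alpha(x,y):=f(x)+y^Tx+\tfrac\alpha2x^TAx.$$

### A. Related Work

Three lines of work bear on this paper. The first proves contraction of a weighted distance to a saddle point. It includes EXTRA [2] and ESOM [3], whose proof is adapted in [1]. The shortest such argument known to us is that of Alghunaim and Sayed [4]. It treats scalar stepsizes, uses cocoercivity of the gradient, and works in a norm whose primal weight depends on the dual stepsize. Like them, we expand the dual square, eliminate the cross term with the primal update, and bound the dual error on the range of $S$. We then control all remaining terms by one quadratic form, which handles matrix steps in the norm of [1] without cocoercivity or Young's inequality. Writing a gradient difference with an averaged Hessian is a classical device.

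The second line measures progress by optimality gaps. Our Theorem 2 uses the sum of primal and dual gaps from Hong and Luo's analysis of ADMM [5]. This potential is useful here because it involves no preconditioner.

The third line constructs distributed curvature matrices. PD-QN takes its primal matrix from Network Newton [6] and its dual matrix from D-BFGS [7]. Lemmas 1 and 2 below reprove bounds of the kind found in those papers. Wang, Wu, and Zhang [8] prove linear convergence of a different primal-dual quasi-Newton method. Their dual correction has a factor $A$ on both sides, as in Remark 1 below. We know of no earlier counterexample to [1, Theorem 1].

**Notation remark.** We write $\|v\|_M^2=v^TMv$. The smallest nonzero eigenvalue of $A$ is $\hat\delta$ and the largest is $\sigma$. The orthogonal projection onto $\operatorname{range}(A)$ is $\Pi$, so that $\hat\delta\Pi\preceq A\preceq\sigma I$. The diagonal part of $Z$ is $Z_\emptyset$.

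## III. Primal-Dual Quasi-Newton (PD-QN) Method

We use the matrix form of the method, to which [1, Theorem 1] refers. The primal and dual gradients are
$$g_t:=\nabla f(x_t)+y_t+\alpha Ax_t,\qquad h_t:=Ax_{t+1}.$$
Both curvature estimates use the map
$$\operatorname{BFGS}(B,u,r):=B+\frac{rr^T}{u^Tr}-\frac{Buu^TB}{u^TBu},$$
whose value is a matrix that sends $u$ to $r$.

### A. Primal update

Let $B_t$ be symmetric and block diagonal, with blocks updated by
$$B_{i,t+1}=\operatorname{BFGS}(B_{i,t},\,x_{i,t+1}-x_{i,t},\,g_{i,t+1}-g_{i,t}).\tag{2}$$
Put $D_t:=B_t+2\alpha(I-Z_\emptyset)$ and $M:=\alpha(I-2Z_\emptyset+Z)$, so that $D_t-M=B_t+\alpha A$. For an integer $K\ge0$, the primal step is
$$x_{t+1}=x_t-G_{t,K}^{-1}g_t,\qquad G_{t,K}^{-1}:=D_t^{-1/2}\sum_{k=0}^K\big(D_t^{-1/2}MD_t^{-1/2}\big)^kD_t^{-1/2}.\tag{3}$$

### B. Dual update

Fix $\gamma>0$ and $0<\Gamma\le1$. Let $T_i$ restrict a vector to the blocks in $n_i$, and let $\Upsilon$ be block diagonal with blocks $|n_i|^{-1}I$. Starting from $C_{i,0}\succeq\gamma I$, node $i$ computes
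$$\begin{aligned}\tilde v_{i,t}&=T_i\Upsilon(y_{t+1}-y_t),\qquad \tilde s_{i,t}=T_i(h_{t+1}-h_t)-\gamma\tilde v_{i,t},\\ C_{i,t+1}&=\operatorname{BFGS}(C_{i,t},\tilde v_{i,t},\tilde s_{i,t})+\gamma I.\end{aligned}\tag{4}$$
The dual step printed in [1] is
$$y_{t+1}=y_t+\alpha H_t^{-1}h_t,\qquad H_t^{-1}:=\Gamma I+\sum_{i=1}^nT_i^TC_{i,t}^{-1}T_i.\tag{5}$$
The proof in [1] works instead with the recursion
$$\nu_{t+1}=\nu_t+\alpha H_t^{-1}Sx_{t+1},\qquad y_t=S\nu_t,\tag{6}$$
up to a misprinted exponent. If $H_t$ commutes with $Z$, multiplying (6) by $S$ gives (5). In general, (5) can move $y_t$ out of $\operatorname{range}(S)$, and then no $\nu_t$ exists. Our convergence results concern (6).

**Remark 1.** The matrix $S$ is usually dense, but (6) has a distributed instance. The nodes run (5) on an auxiliary variable, $\xi_{t+1}=\xi_t+\alpha H_t^{-1}h_t$, exchange $\xi_t$ in place of $y_t$, and set $y_t=A\xi_t$. Then $\nu_t=S\xi_t$ satisfies (6) with $H_t^{-1}$ replaced by
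$$SH_t^{-1}S+\Gamma\hat\delta(I-\Pi).$$
This matrix preserves $\operatorname{range}(A)$. If the spectrum of $H_t^{-1}$ lies in $[\Gamma,P]$, its spectrum lies in $[\Gamma\hat\delta,P\sigma]$. Theorems 1 and 2 apply to it with these two constants in place of $\Gamma$ and $P$.

## IV. Convergence Analysis

The remaining assumptions of [1] are as follows.

**Assumption 2.** The function $f$ is twice differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ with $0<\mu<L$.

**Assumption 3.** For all $t$, $\psi I\preceq B_t\preceq\Psi I$, where $0<\psi<L<\Psi$.

**Assumption 4.** For all $i$ and $t$, $\tilde v_{i,t}^T\tilde s_{i,t}>0$.

As in [1], Assumption 4 may be replaced by the rule that (4) is skipped whenever the inequality fails. Define
$$R_t:=G_{t,K}-\alpha A,\qquad\lambda:=\frac1{\Psi+2\alpha(1-\delta)},\qquad P:=\Gamma+\frac n\gamma.$$
The next two lemmas contain everything that our convergence proofs use about the curvature matrices.

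**Lemma 1.** *Under Assumptions 1 and 3, we have $\sigma\le2(1-\delta)$ and*
$$\psi I\preceq R_t\preceq G_{t,K}\preceq\lambda^{-1}I.$$

*Proof.* The symmetric matrices $A$ and $M$ are diagonally dominant with nonnegative diagonals, so both are positive semidefinite. The inequality $M\succeq0$ reads $A\preceq2(I-Z_\emptyset)$, which bounds $\sigma$. Since $D_t-M\succ0$, the matrix $X=D_t^{-1/2}MD_t^{-1/2}$ has spectrum in $[0,1)$. Hence $I\preceq\sum_{k=0}^KX^k\preceq(I-X)^{-1}$, and so $B_t+\alpha A\preceq G_{t,K}\preceq D_t\preceq\lambda^{-1}I$. ∎

**Lemma 2.** *Under Assumption 4, or with the skipping rule, $\Gamma I\preceq H_t^{-1}\preceq PI$.*

*Proof.* If $C\succ0$ and $v^Ts>0$, then $\operatorname{BFGS}(C,v,s)\succeq0$ by the Cauchy–Schwarz inequality. Thus $C_{i,t}\succeq\gamma I$ for all $t$, and each of the $n$ summands in (5) lies between $0$ and $\gamma^{-1}I$. ∎

Put $z_t:=[x_t;\nu_t]$, $z^*:=[x^*;\nu^*]$, and $J_t:=\operatorname{diag}(\alpha R_t,H_t)$. The inequality of interest is
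$$\|z_{t+1}-z^*\|_{J_t}^2\le\frac1{1+\kappa}\|z_t-z^*\|_{J_t}^2.\tag{7}$$
In [1] it is asserted under Assumptions 1–4 alone. The corrected statement is the following.

**Theorem 1.** *Consider the updates (3) and (6) under Assumptions 1–4. Suppose that*
$$m:=\min\{\mu,\,2\psi-L\}>0\qquad\text{and}\qquad\alpha\sigma(P-2)<m.\tag{8}$$
*Let $\nu^*$ be the optimal multiplier nearest to $\nu_t$ in the $H_t$-norm. Then (7) holds with*
$$\kappa=\omega\lambda\Big(\frac1m+\frac1{\alpha\Gamma\hat\delta}\Big)^{-1}>0,\qquad\omega:=\min\Big\{1,\ \frac{m-\alpha\sigma(P-2)}{m+\alpha\sigma}\Big\}.$$

*Proof.* See Appendix A. ∎

Suppose that $\nu_0\in\operatorname{range}(A)$ and that every $H_t$ preserves this range, as in the commuting case and in Remark 1. Then every $\nu_t$ lies in $\operatorname{range}(A)$, which is $H_t$-orthogonal to $\operatorname{null}(A)$. In that case $\nu^*$ is the unique optimal multiplier in $\operatorname{range}(A)$ and does not depend on $t$.

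Linear convergence of $x_t$ is deduced in [1, Corollary 1] by iterating (7). That deduction is incomplete, because the norm changes from one step to the next. The following result gives linear convergence however the matrices vary.

**Theorem 2.** *Consider the updates (3) and (6) under Assumptions 1–4. Suppose that*
$$\kappa':=\min\Big\{\lambda\mu\Big(2-\frac L\psi\Big)-\frac{2\alpha\sigma P}\mu,\ \ 2\alpha\lambda\Gamma\hat\delta\Big\}>0.\tag{9}$$
*Then, for all $t\ge0$,*
$$\|x_{t+1}-x^*\|^2\le\frac{4U_0}{\mu}\,(1+\kappa')^{-t},$$
*where $U_0:=\mathcal L_\alpha(x_1,y_0)+f(x^*)-2\min_x\mathcal L_\alpha(x,y_0)$.*

*Proof.* See Appendix B. ∎

**Remark 2.** Conditions (8) and (9) restrict the tuning of the method and exclude no problem. If $\psi>L/2$, both hold for all small $\alpha$. They also hold for any given $\alpha$ once $H_t^{-1}$ is multiplied by a small dual stepsize, which rescales $\Gamma$ and $P$. If $\psi\le L/2$, use $B_t+(L/2)I$ in (3), which adds a proximal term as in [3]. This matrix satisfies Assumption 3 with the constants $(\psi+L)/2>L/2$ and $\Psi+L/2$.

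## V. Counterexamples

Theorem 1 of [1] asserts (7) for the method (2)–(5), with arbitrary $\beta,\phi>1$ and $\zeta>0$, and with
$$\kappa=\min\left\{\frac{\alpha\Sigma-2\alpha\zeta L^2/\Sigma}{\frac{\beta^2}{P(\beta-1)\hat\delta}-\frac{2\beta\phi\Gamma^2}{P(\phi-1)\hat\delta}},\ \ \frac{2\alpha\hat\delta}{\phi\beta(\mu+L)},\ \ \frac{\frac{2\mu L}{\mu+L}-\frac1\zeta-4\alpha^2P\zeta(1-\delta)}{\Sigma-\frac{2\beta\phi\alpha}{P(\phi-1)\hat\delta}}\right\}.\tag{10}$$
For $K=0$, the constant $\Sigma$ of [1] equals $\psi-2\alpha(\Delta-\delta)$.

Both examples use
$$n=2,\quad p=1,\quad K=0,\quad w_{ij}=\tfrac12,\quad\delta=\tfrac14,\quad\Delta=\tfrac34,\quad\gamma=\Gamma=\tfrac12.$$
Put $a:=[1;-1]$. Then $A=S$ is the orthogonal projection onto the line spanned by $a$, and $G_{t,0}=B_t+\alpha I$. Both nodes start with the same dual matrix, so they share one sequence $C_t$, and $H_t^{-1}=2C_t^{-1}+\frac12I$.

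The first example follows every formula (2)–(5) literally and skips no update.

**Proposition 1.** *There are costs $f_1,f_2$, initial values, and constants $\alpha,\beta,\phi,\zeta$ for which the method (2)–(5) has the following properties.*

1. *Assumptions 1–4 hold for all $t$, and every $H_t$ commutes with $Z$.*
2. *The constant $\Sigma$ and all numerators and denominators in (10) are positive.*
3. *$\|z_2-z^*\|_{J_1}>\|z_1-z^*\|_{J_1}$, and $\|x_t-x^*\|\to\infty$.*

*In particular, Theorem 1 and Corollary 1 of [1] are false.*

*Proof.* See Appendix C. ∎

The second example shows that a stepsize condition does not repair (5). It takes $B_t$ to be the exact Hessian, which (2) is meant to estimate. Since the dual function is concave, one may suspect that $h_{t+1}-h_t$ in (4) should have the opposite sign, so we cover both signs.

**Proposition 2.** *Let $f(x)=\frac12\|x\|^2$, $B_t=I$, and $0<\alpha\le\frac12$. There are initial values with $y_0\in\operatorname{range}(A)$ for which (3)–(5), with the skipping rule, converge to a consensus point other than $x^*$. The same happens if $h_{t+1}-h_t$ is replaced by $h_t-h_{t+1}$ in (4), and then Assumption 4 holds for all $t$.*

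*Proof.* See Appendix D. ∎

Here one may take $\mu=\psi=\frac34$, $L=1$, and $\Psi=2$, so (8) and (9) hold for small $\alpha$.

### A. Discussion

Besides identifying (5) with (6), the argument in [1] has several invalid steps. Its Appendix A loses the term $\alpha Ax_{t+1}$ when the optimality condition is subtracted. Its Appendix B uses $\Gamma^{-2}\le P^{-1}$, although $P>\Gamma\ge\Gamma^2$. It also replaces the smaller side of an inequality still to be proved by a lower bound.

Given $m>0$, the second condition in (8) is sharp up to a factor of two. On the two-node network, now with general $\gamma$ and $\Gamma$, take $f=\frac c2\|x\|^2$ with $c\in\{\mu,L\}$, $B_0=\psi I$, and $C_0=\gamma I$, so that $H_0^{-1}=PI$. For any real $s$ and $s_+$, a suitable multiple $\nu_0$ of $a$ leads from $x_0=sa$ to $x_1=s_+a$. By (15) below, the Lyapunov function decreases by exactly
$$2\alpha\big[\psi s^2-2(\psi-c)ss_++\big(\psi-\alpha(P-2)\big)s_+^2\big].$$
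This form is positive definite only if $\alpha(P-2)<c(2\psi-c)/\psi$. Since $\sigma=1$, the two choices of $c$ together force $\alpha\sigma(P-2)<2m$.

## VI. Conclusion

The convergence theorem for PD-QN fails as printed, because nothing limits the primal step and the dual update need not preserve the range of the constraint matrix. With both defects corrected, the claimed form of contraction follows from one identity and two bounds. Under condition (9), the iterates converge linearly to the exact solution for arbitrary variation of the curvature matrices within their bounds.

## Appendix A: Proof of Theorem 1

Fix $t$ and write $G,R,H$ for $G_{t,K},R_t,H_t$. Put
$$e=x_t-x^*,\qquad w=\nu_t-\nu^*,\qquad V=\alpha\|e\|_R^2+\|w\|_H^2.$$
Let $e_+,w_+,V_+$ be the same quantities at $(x_{t+1},\nu_{t+1})$, with the same matrices and the same $\nu^*$.

We have $\nabla f(x_t)-\nabla f(x^*)=Fe$, where $F=\int_0^1\nabla^2f(x^*+\tau e)\,d\tau$ satisfies $\mu I\preceq F\preceq LI$. Put $N:=R-F$. Then $R-N=F$ and $R+N=2R-F$, so $R\pm N\succeq mI$. By (1), the updates (3) and (6) read
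$$Sw=Ne-Ge_+,\qquad w_+=w+\alpha H^{-1}Se_+.\tag{11}$$
We compare both $V$ and $V-V_+$ with the quadratic form
$$E:=\|e\|_R^2-2e_+^TNe+\|e_+\|_G^2.\tag{12}$$

*Two lower bounds.* Since $G=R+\alpha S^2$, the parallelogram law gives
$$\begin{aligned}E&=\tfrac12\|e_++e\|_{R-N}^2+\tfrac12\|e_+-e\|_{R+N}^2+\alpha\|Se_+\|^2\\&\ge m\|e\|^2+(m/\sigma+\alpha)\|Se_+\|^2.\end{aligned}\tag{13}$$
Also, $G\succeq R\succeq\pm N$ implies $NG^{-1}N\preceq NR^{-1}N\preceq R$. Hence
$$E\ge\|Ne-Ge_+\|_{G^{-1}}^2=\|Sw\|_{G^{-1}}^2\ge\lambda\|Sw\|^2.\tag{14}$$

*The identity.* By (11),
$$\|w_+\|_H^2=\|w\|_H^2+2\alpha e_+^T(Ne-Ge_+)+\alpha^2\|Se_+\|_{H^{-1}}^2.$$
Therefore
$$V-V_+=\alpha E-\alpha^2(Se_+)^T(H^{-1}-I)Se_+.\tag{15}$$

*Conclusion.* Using $H^{-1}\preceq PI$ and (13) in (15), we get $V-V_+\ge\alpha\omega E$. The vector $\nu_t-\Pi w$ is also an optimal multiplier, so the choice of $\nu^*$ gives
$$\|w\|_H^2\le\|\Pi w\|_H^2\le\frac{\|Sw\|^2}{\Gamma\hat\delta}.$$
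With (13) and (14), this yields
$$V\le\frac{\alpha E}{\lambda m}+\frac E{\lambda\Gamma\hat\delta}=\frac{\alpha\omega E}\kappa\le\frac{V-V_+}\kappa.$$
Thus $V_+\le(1-\kappa)V\le V/(1+\kappa)$. ∎

## Appendix B: Proof of Theorem 2

Write $\mathcal L_t=\mathcal L_\alpha(\cdot,y_t)$, with minimizer $\bar x_t$ and minimum value $\mathcal L_t^*$. Since $y_t\in\operatorname{range}(A)$, the functions $\mathcal L_t$ and $f$ agree on $\operatorname{null}(A)$. Define the nonnegative gaps
$$\varepsilon_t=\mathcal L_t(x_t)-\mathcal L_t^*,\qquad\eta_t=f(x^*)-\mathcal L_t^*,\qquad U_t=\mathcal L_t(x_{t+1})-\mathcal L_t^*+\eta_t.$$
The Hessian of $\mathcal L_t$ lies between $\mu I$ and $LI+\alpha A$. By Lemma 1 and $\psi<L<\Psi$, the latter matrix is bounded by both $(L/\psi)G_{t,K}$ and $\lambda^{-1}I$. It follows that
$$\frac\mu2\|x_t-\bar x_t\|^2\le\varepsilon_t\le\frac{\|g_t\|^2}{2\mu},\qquad\eta_t\le\mathcal L_t(\bar x_t-\Pi\bar x_t)-\mathcal L_t^*\le\frac{\|\Pi\bar x_t\|^2}{2\lambda}.\tag{16}$$

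*Primal step.* Condition (9) implies $2\psi>L$. By Taylor's theorem, (3) lowers $\mathcal L_t$ by at least $(1-\frac L{2\psi})\,g_t^TG_{t,K}^{-1}g_t$. By (16),
$$U_t\le\varepsilon_t+\eta_t-\lambda\mu(2-L/\psi)\,\varepsilon_t.\tag{17}$$

*Dual step.* For $t\ge1$, put $Q=SH_{t-1}^{-1}S$, so that $\Gamma\hat\delta\Pi\preceq Q\preceq\sigma PI$. By (6), $\mathcal L_t(x)-\mathcal L_{t-1}(x)=\alpha x^TQx_t$ for every $x$. Apply this at $x_t$ and at $\bar x_t$, and use $\mathcal L_{t-1}^*\le\mathcal L_{t-1}(\bar x_t)$. Together with (16), this gives
$$\begin{aligned}\varepsilon_t+\eta_t-U_{t-1}&\le\alpha x_t^TQx_t-2\alpha\bar x_t^TQx_t\\&=\alpha\|x_t-\bar x_t\|_Q^2-\alpha\|\bar x_t\|_Q^2\\&\le\frac{2\alpha\sigma P}\mu\,\varepsilon_t-2\alpha\lambda\Gamma\hat\delta\,\eta_t.\end{aligned}\tag{18}$$

Adding (17) and (18), we obtain
$$U_t-U_{t-1}\le-\kappa'(\varepsilon_t+\eta_t)\le-\kappa'U_t,$$
so $U_t\le(1+\kappa')^{-t}U_0$. Finally, strong convexity gives
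$$U_t\ge\tfrac\mu2\|x_{t+1}-\bar x_t\|^2+\tfrac\mu2\|x^*-\bar x_t\|^2\ge\tfrac\mu4\|x_{t+1}-x^*\|^2.\qquad∎$$

## Appendix C: Proof of Proposition 1

For $p=1$, update (2) is the secant rule
$$B_{i,t+1}=\frac{g_{i,t+1}-g_{i,t}}{x_{i,t+1}-x_{i,t}}.$$
The secant method is known to have cycles of length four [9]. We prescribe an expanding orbit with a four-step pattern and fit the costs to it. Let $\alpha=\frac12$.

*A scalar orbit.* For $\theta\in[27,28]$, define
$$(\chi_0,\chi_1,\chi_2,\chi_3)=(\theta+1,\ 6,\ 4-4\theta,\ -8),\qquad\chi_{t+4}=16\chi_t.$$
Put $u_t=\chi_{t+1}-\chi_t$ and $k_t=u_t/(u_t+u_{t+1})$. The sequence $k_t$ has period four, with
$$(k_0,k_1,k_2,k_3)=\Big(\frac{\theta-5}{5\theta-3},\ \frac{2\theta+1}7,\ \frac{\theta-3}{5\theta+3},\ \frac{2\theta+3}{13}\Big).$$
Each factor is positive and increasing in $\theta$. Their product $\pi(\theta)$ satisfies
$$\pi(27)=\frac{2090}{2093}<1<\frac{1933725}{1782781}=\pi(28).$$
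Let $\theta^*\in(27,28)$ solve $\pi(\theta^*)=1$. For $27\le\theta<\theta^*$, the recursion
$$d_{t+1}=k_t(d_t+\alpha)\tag{19}$$
has a unique solution of period four. It is positive, and $d_0\ge\alpha k_3/(1-\pi(\theta))$. As $\theta\uparrow\theta^*$, therefore, $d_0\to\infty$ and each ratio $d_t/d_0$ has a finite positive limit.

Put $b_t=d_t-\alpha$ and $q_t=-d_tu_t$. Since (19) says that $d_{t+1}(u_t+u_{t+1})=(d_t+\alpha)u_t$, we have
$$u_t=-\frac{q_t}{b_t+\alpha},\qquad b_{t+1}=\frac{q_{t+1}-q_t}{u_t}.\tag{20}$$

*The costs.* We seek $f_1$ with
$$f_1'(0)=0,\qquad f_1'(\chi_t)=\varphi_t:=q_t-\tfrac32\,2^t\quad(t\ge0).$$
The interpolation points are ordered as
$$\cdots<\chi_6<\chi_7<\chi_2<\chi_3<0<\chi_1<\chi_0<\chi_5<\chi_4<\cdots.$$
Because $\varphi_{t+4}=16\varphi_t$, every chord slope between adjacent points equals one of the six that occur between $\chi_7$ and $\chi_5$.

As $\theta\uparrow\theta^*$, the ratios $\varphi_t/d_0$ have limits $\bar\varphi_t$. These satisfy $\bar\varphi_0=\theta^*-5>0$ and $\bar\varphi_{t+1}=(1-k_t)\bar\varphi_t$, with $k_t$ evaluated at $\theta^*$. Since $0<k_0,k_2<\frac15$ and $k_1>1$,
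$$\bar\varphi_7=16\bar\varphi_3<\bar\varphi_2<\bar\varphi_3<0<\bar\varphi_1<\bar\varphi_0<16\bar\varphi_1=\bar\varphi_5.$$
Thus all six slopes, divided by $d_0$, have finite positive limits. There are then constants $0<c_1<c_2$ such that all slopes and all $b_t$ lie in $[c_1d_0,c_2d_0]$ whenever $\theta$ is close enough to $\theta^*$.

On an interval between adjacent points, with chord slope $s$ and relative position $\tau\in[0,1]$, define
$$f_1''=c_1d_0+6(s-c_1d_0)\,\tau(1-\tau).$$
This function is continuous on $\mathbb R$, has mean $s$ on the interval, and takes values in $[c_1d_0,2c_2d_0]$. Integrating twice from $0$ gives the required $f_1$. Put $f_2(x)=f_1(-4x)/16$. Then $x^*=0$ and $\nabla f(x^*)=0$, so $\nu^*=0$ is the optimal multiplier in $\operatorname{range}(A)$.

*The trajectory.* Set $C_0=4I$. We claim that the method, started from the values below at $t=0$, generates
$$x_t=[\chi_t;\,-\chi_{t+2}/4],\qquad y_t=2^ta,\qquad B_t=\operatorname{diag}(b_t,b_{t+2}),\qquad C_ta=4a.$$
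Direct substitution gives $\chi_t+\chi_{t+2}/4=2^{t+1}$, so $Ax_t=2^ta$. Hence $g_t=[q_t;\,-q_{t+2}/4]$, and (20) verifies (2) and (3) at both nodes.

Next, $C_ta=4a$ gives $H_ta=a$. As $h_t=2^{t+1}a$, this verifies (5). In (4), we have $\tilde v_{i,t}=2^{t-1}a$ and $\tilde s_{i,t}=\frac72\tilde v_{i,t}$. Thus Assumption 4 holds and $C_{t+1}a=(\frac72+\gamma)a=4a$. The claim follows by induction.

The symmetric $2\times2$ matrix $H_t$ has eigenvector $a$, so it commutes with $Z$, and (6) holds with $\nu_t=y_t$. Assumptions 2 and 3 hold with
$$\mu=\psi=c_1d_0,\qquad L=2c_2d_0,\qquad\Psi=3c_2d_0.$$

*The printed constant.* Take $\beta=\phi=2$ and $\zeta=c_1^2/(16c_2^2)$. Then $\Sigma=\psi-\frac12$ and $2\zeta L^2=\psi^2/2$. The first denominator in (10) equals $2/P$, and the middle term is positive. The first numerator, the last numerator, and the last denominator all tend to $+\infty$ with $d_0$. Fix $\theta$ so close to $\theta^*$ that these three quantities and $\Sigma$ are positive.

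*The violation.* We have $x_1=[6;2]$, while both entries of $x_2$ are at most $-104$. The matrix $R_1=B_1+\alpha W$ has positive entries, so $\|x_2\|_{R_1}>\|x_1\|_{R_1}$. Also $\nu_2=2\nu_1$. Since $z^*=0$, we conclude that $\|z_2-z^*\|_{J_1}>\|z_1-z^*\|_{J_1}$. Finally, $\|x_t\|\ge\|Ax_t\|=2^t\sqrt2\to\infty$. ∎

## Appendix D: Proof of Proposition 2

Here $x^*=0$, and (3) gives
$$x_{t+1}=\frac{\alpha Wx_t-y_t}{1+\alpha},\qquad h_t=-\frac{Ay_t}{1+\alpha}.\tag{21}$$
Start from $x_0=0$, $y_0=-(1+\alpha)a$, and $C_0=\operatorname{diag}\big(\frac2{2+\alpha},\frac2\alpha\big)\succeq\gamma I$. Put $k=\frac32+\alpha$ and $\rho=1-\alpha k/(1+\alpha)\in(0,1)$. We show by induction that, for either sign in (4),
$$h_t=\rho^ta,\qquad H_t^{-1}a=ka+\ell_t\mathbf 1\quad\text{with }0<\ell_t\le1.$$
This holds at $t=0$ with $\ell_0=1$. If it holds at $t$, then
$$v_t:=y_{t+1}-y_t=\alpha\rho^t(ka+\ell_t\mathbf 1),\qquad h_t-h_{t+1}=\frac{Av_t}{1+\alpha},$$
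so $h_{t+1}=\rho^{t+1}a$. Note also that $\tilde v_{i,t}=v_t/2$.

With the printed sign, $\tilde v_{i,t}^T\tilde s_{i,t}<0$. The update is skipped, and $\ell_{t+1}=\ell_t$.

With the opposite sign, $\ell_t\le k$ gives $v_t^TAv_t\ge\frac12\|v_t\|^2$, and therefore
$$2\tilde v_{i,t}^T\tilde s_{i,t}=\frac{v_t^TAv_t}{1+\alpha}-\frac{\|v_t\|^2}4>0.$$
The update then gives $C_{t+1}v_t/2=h_t-h_{t+1}$. Equivalently, $2C_{t+1}^{-1}a=(1+\alpha)(a+\ell_t\mathbf 1/k)$, so the claim holds with $\ell_{t+1}=(1+\alpha)\ell_t/k$.

In both cases $Ay_t\to0$, and hence $y_t\to s\mathbf 1$, where
$$s=\alpha\sum_{t\ge0}\rho^t\ell_t\in[\alpha,\infty).$$
Since $\|\alpha W/(1+\alpha)\|<1$, it follows from (21) that $x_t\to-s\mathbf 1\ne x^*$. ∎
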